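# Sparse Illumination at Finitely Many Frequencies Does Not Determine a Lossless Scatterer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear diffractive imaging fits a multiple-scattering model to data that often cover only part of the possible illuminations. We show that such data can fail to determine the object even when they are heavily overdetermined. We work with the three-dimensional scalar Helmholtz equation and frequency-independent contrasts. Fix finitely many frequencies. At each one, fix a family of incident waves whose partial-wave coefficients up to degree $n$ have rank $O(n^{2-\varepsilon})$ for some $\varepsilon>0$; complete illumination has rank $(n+1)^2$. We construct an infinite-dimensional family of smooth, real, nonnegative, compactly supported contrasts whose exterior fields agree exactly for all these waves. As a consequence, we classify the experiments that use an infinite semialgebraic set of incident directions, a nonempty bounded set of frequencies, and all observation directions. They determine every smooth, real, compactly supported contrast if and only if the set of directions has interior or the set of frequencies is infinite.

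## I. Introduction

Reconstruction methods such as CISOR [1] estimate a permittivity contrast by fitting the Lippmann–Schwinger model to measured fields. The analysis in [1] shows that the iterates approach stationarity. It leaves open whether an exact fit identifies the object.

The question matters because practical data are incomplete. In the 3D experiments of [1], taken from the Fresnel database [2], the receivers lie on one ring. By reciprocity, this amounts to illuminating from a ring. Under the first Born approximation, one frequency and one arc of incident directions already determine a compactly supported contrast, because they give its Fourier transform on an open set. It is natural to expect the same of the nonlinear model, at least after adding more illuminations or more frequencies. We show that this expectation is false.

### A. Contributions

All results concern the scalar model with real, frequency-independent contrasts.

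- Theorem 1 gives exact nonuniqueness for every finite set of frequencies and all illuminations of rank $O(n^{2-\varepsilon})$. It is false for $\varepsilon=0$. A specially constructed medium hides any sufficiently weak inclusion in a fixed ball, once a suitable coating is added.
- Corollary 1 decides uniqueness for all infinite semialgebraic sets of incident directions and all nonempty bounded sets of frequencies.
- Proposition 1 shows that one thin lossless layer can realize independently prescribed weak multipole responses at several frequencies, up to a known radial term and a smaller error.

### B. Related Work

Complete data at one frequency determine a compactly supported contrast [3]–[5]. For radial potentials, a set of degrees satisfying the Müntz condition is enough [6]. Kokurin [7] proved completeness of products of harmonic functions with potentials of sources on a ray, and deduced uniqueness results for wave sounding. The positive half of Corollary 1 follows these lines and is not claimed as new. For a source moving along a line at one frequency, uniqueness is described as a long-standing open problem in [8].

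Known negative results include invisibility for finitely many directions [9], nonuniqueness for a single plane wave [10], and transparent planar potentials without compact support [11]. We know of no earlier result covering arbitrary illuminations of rank $O(n^{2-\varepsilon})$, or a continuum of directions at several frequencies.

Two ideas are borrowed. Cancelling an error with the quadratic effect of a small oscillatory correction goes back to Nash [12]. Deriving quantitative Runge approximation from unique continuation by duality follows Rüland and Salo [13].

## II. Problem Formulation

Let $B_r\subset\mathbb R^3$ be the open ball of radius $r$ about the origin. An incident wave $v$ solves $(\Delta+k^2)v=0$ near a closed ball containing the object. For a real, bounded, compactly supported potential $Q$, the total field is the unique solution of

$$(\Delta+k^2+Q)u=0,\qquad u-v\ \text{outgoing};$$

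see [14]. An object with contrast $f$ has $Q=k^2f$. The outgoing Green's function $G_Q^+$ is symmetric and satisfies $(\Delta+k^2+Q)G_Q^+=-I$.

Expand in real orthonormal spherical harmonics,

$$v=\sum_{l,\mu}v_{l\mu}\,j_l(k|x|)\,Y_{l\mu},$$

where $Y_{l\mu}$ has azimuthal factor $\cos\mu\phi$ for $\mu\ge0$. A family $\mathcal V$ of incident waves is **sparse** if, for some $C$ and $\varepsilon\in(0,1]$,

$$\dim\operatorname{span}\{(v_{l\mu})_{l\le n}:v\in\mathcal V\}\le Cn^{2-\varepsilon}\qquad(n\ge1).\tag{1}$$

Any set of partial waves with $O(n^{2-\varepsilon})$ members up to degree $n$ is sparse. Plane waves with directions on an algebraic curve are sparse with $\varepsilon=1$. Indeed, their coefficients are fixed multiples of $Y_{l\mu}$ at the direction, and polynomials of degree $n$ restricted to the curve have dimension $O(n)$. The same argument covers point sources on a ring centered at the origin.

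Fix a finite set $\mathbb K\subset(0,\infty)$ and $R\ge7$; the unit of length is arbitrary. Fix a real, bounded reference contrast $f_0$, supported in $B_{R+3}$, that is radial for $|x|>R$ and equals a constant $f_c>-1$ on $B_7\cup\{R\le|x|\le R+2\}$. Put $\kappa=k\sqrt{1+f_c}$. A **wave** is a solution of $(\Delta+\kappa^2)u=0$. We also use the real fundamental solution

$$G_0(x)=\frac{\cos\kappa|x|}{4\pi|x|}.$$

## III. Proposed Construction

### A. Main Result

**Theorem 1.** *For each $k\in\mathbb K$, let $\mathcal V_k$ be a sparse family of incident waves defined near $\overline B_{R+3}$. Fix $\nu\in\mathbb N$ and $\gamma>0$. There is $\eta>0$ such that every real $g$ supported in $\overline B_1$ with $\|g\|_\infty\le\eta$ has a completion*

$$f_g=f_0+g+c_g$$

*with the following properties.*

1. *The function $c_g$ is real, smooth, supported in $\{1<|x|\le R+1\}$, and $\|c_g\|_{C^\nu}<\gamma$.*
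2. *For all $k\in\mathbb K$ and $v\in\mathcal V_k$, the total field of $f_g$ outside $\overline B_2$ does not depend on $g$.*

If $f_0\ge0$ is smooth and equals $f_c>0$ on $B_{R+2}$, then small $\gamma,\eta$ and smooth $g$ give smooth nonnegative contrasts. Theorem 1 fails for $\varepsilon=0$, since complete data give uniqueness [3]–[5].

The construction has two parts. An outer shell converts the illumination into a prescribed family of interior waves. An inner coating then cancels the effect of $g$ on that family. Both consist of infinitely many thin layers.

### B. Theoretical Analysis

For large $\lambda$, set

$$h=e^{-\log^3\lambda},\qquad J=\lfloor\lambda/\log^5\lambda\rfloor,\qquad \mathcal A=\{||x|-r|<2h\},$$

where $1\le r\le R+1$. A **local form** is

$$\tau(u,v)=\sum_{x\in X}\ \sum_{|\alpha|,|\beta|\le J}\tau_{x\alpha\beta}\,\partial^\alpha u(x)\,\partial^\beta v(x),$$

where $X$ is an $h$-separated subset of $\{|x|=r\}$ and $\tau_{x\alpha\beta}=\tau_{x\beta\alpha}\in\mathbb R$.

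**Proposition 1 (one layer).** *For large $\lambda$ there are real, smooth, radial functions $m_k$, $k\in\mathbb K$, with the following property. Given local forms $\tau_k$ with coefficients at most $e^{-0.95\lambda}$, there is one real smooth function $p$ such that, for every $k\in\mathbb K$,*

$$\int(k^2p-m_k)\,UV=\tau_k(u,v)+O(e^{-1.1\lambda}).\tag{2}$$

*Here $U,V$ are any functions bounded by $1$ on $\mathcal A$ that solve*

$$(\Delta+\kappa^2+m_k)U=0,\qquad(\Delta+\kappa^2+k^2p)V=0$$

*there, and $u,v$ are any waves on $\mathcal A$ within $e^{-\lambda/3}$ of $U,V$. Both $p$ and $m_k$ are supported in $\{||x|-r|\le h\}$. For every $\nu$,*

$$\|p\|_{C^\nu}\le C_\nu e^{-0.37\lambda},\qquad\|m_k\|_{C^\nu}\le C_\nu e^{-0.75\lambda}.$$

*Proof.* See Appendix B1. ∎

The function $m_k$ depends on the frequency but not on the forms $\tau_k$. We call it the **ideal layer** for $(r,\lambda)$. Because it is radial and known in advance, we can include it in a reference medium and later replace it by $k^2p$.

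Take one $\varepsilon$ in (1) for all $k$, and put $\theta=\varepsilon/50$. For large $n_0$ and $s\ge1$, define

$$n_s=n_{s-1}^{1/(1-\theta)},\qquad l_s=\lceil n_s^{1-17\theta}\rceil,\qquad d_s=\lceil n_s^{1-20\theta}\rceil.$$

**Block $s$** is the set of indices $(l,\mu)$ with $l_s\le l<l_s+d_s$ and $0\le\mu<d_s$. Let $\varphi_\alpha$ be the real regular partial wave of wavenumber $\kappa$ and index $\alpha$, normalized in $L^2(B_2)$.

**Proposition 2 (shell).** *For large $n_0$ there is a real contrast $f_1$ such that $f_1-f_0$ is smooth, is supported in $\{R<|x|\le R+1\}$, and tends to zero in $C^\nu$ as $n_0\to\infty$. For each $k\in\mathbb K$ there are waves $z_j$ on $B_3$ whose closed span in $L^2(B_3)$ contains the total fields of $f_1$ for all $v\in\mathcal V_k$. Apart from finitely many exceptions,*

$$z_j=\varphi_\alpha+i\varphi_{\alpha'}+O\big(\exp(-n_s^{1-16\theta})\big)\quad\text{on }B_3,\tag{3}$$

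*where $\alpha,\alpha'$ lie in a common block $s$ and no index is used twice.*

*Proof.* See Appendix B2. ∎

**Proposition 3 (coating).** *Let $f_1$ be as in Proposition 2. There are $\eta>0$ and real radial potentials $M_k$ supported in $\overline B_2$ with the following property. For every $g$ as in Theorem 1 there is a real smooth $b_g$, supported in $\{1<|x|\le2\}$, with $\|b_g\|_{C^\nu}<\gamma/2$. For all $k\in\mathbb K$ and $v\in\mathcal V_k$, the potentials*

$$k^2(f_1+g+b_g)\qquad\text{and}\qquad k^2f_1+M_k$$

*have the same total field outside $\overline B_2$.*

*Proof.* See Appendix B3. ∎

Theorem 1 follows by taking $n_0$ large and $c_g=f_1-f_0+b_g$, because $M_k$ does not depend on $g$.

## IV. Consequences for Measurement Design

**Corollary 1.** *Let $\Omega\subset S^2$ be infinite and semialgebraic, and let $\mathbb F\subset(0,\infty)$ be nonempty and bounded. Consider the far fields, in all observation directions, of the plane waves with directions in $\Omega$ and wavenumbers in $\mathbb F$. They determine every real $f\in C_c^\infty(\mathbb R^3)$ if and only if $\Omega$ has interior in $S^2$ or $\mathbb F$ is infinite.*

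*Proof.* See Appendix B4. ∎

Theorem 1 also applies to the scalar version of the ring geometry in [1], [2]. With receivers on a ring, arbitrary exterior transmitters, and finitely many frequencies, some exact data are fitted by infinitely many objects. These objects can be positive on their common region of variation and arbitrarily close to one another in $C^\nu$. A box constraint or a total variation bound that the reference object satisfies with room to spare therefore does not restore uniqueness.

## V. Conclusion

In the scalar model, multiple scattering can destroy the uniqueness that the Born approximation predicts. Finitely many additional frequencies do not restore it, nor does any illumination of rank $O(n^{2-\varepsilon})$. The examples are special and have structure at arbitrarily fine scales. We make no claim about typical objects, objects on a fixed grid, or Maxwell's equations.

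## VI. Appendix

### A. Standard Estimates

Constants $C,c>0$ are independent of the large parameters and may change from line to line.

**(E1) Analyticity.** A wave bounded by $1$ on a ball of radius $\delta\le1$ has derivatives of order $j$ at the center bounded by $(Cj/\delta)^j$. The same bound holds for $j$-fold products of rotation fields. Its Taylor remainder of degree $j$ on the concentric ball of radius $\delta'\le c\delta$ is at most $C(C\delta'/\delta)^j$, and likewise for a product of two waves. A wave bounded by $1$ on $\{||x|-r|<\delta\}$ therefore has degree-$l$ component at most $Ce^{-c\delta l}$ in $L^2(\{|x|=r\})$. These statements also hold for wavenumber $k$.

**(E2) Radial media.** A radial potential acts separately on each spherical harmonic. On a fixed ball and for large $l$, a partial wave normalized as $|x|^lY_{l\mu}$ at the origin has total field

$$|x|^l\big(1+O(1/l)\big)Y_{l\mu},$$

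uniformly over bounded radial potentials. The same holds with $G_0$ in place of the outgoing kernel. Indeed, the radial kernel is $O(l^{-1}r_<^l/r_>^{l+1})$, so the integral operator has norm $O(1/l)$ on functions bounded by $r^l$.

**(E3) Propagation of smallness.** Solutions of $(\Delta+W)u=0$ with $W$ bounded satisfy

$$\sup_{B(y,2\rho)}|u|\le C\sup_{B(y,\rho)}|u|^{c}\,\sup_{B(y,4\rho)}|u|^{1-c}\qquad(\rho\le\rho_0).$$

This follows from the three-spheres inequality [15] and interior estimates. Suppose $|u|\le1$ on a fixed domain and $|u|\le e^{-a}$ on $B(y,\delta)$, where $\delta\le1/2$ and $y$ lies in a fixed compact subset. Chaining the inequality gives $|u|\le Ce^{-a\delta^C}$ on that subset.

**(E4) Duality.** By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals, each dominated by one of them.

### B. Proofs for Theoretical Results

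#### 1) Proof for Proposition 1

Put $t=e^{-\log^4\lambda}$ and $I=\lfloor\lambda/\log^2\lambda\rfloor$. Call a quantity *subexponential* if it is at most $e^{o(\lambda)}$, and *negligible* if it is $O(e^{-a\lambda})$ for every $a$. Thus $t^{-CJ}$ and $I^{CI}$ are subexponential, while $(CI^2t/h)^I$ is negligible. We write $\simeq$ for equality up to a negligible error, for bounded waves $u,v$ on $\mathcal A$.

*Step 1: reduction to a lattice.* Let $\mathcal K(x,y)=u(x)v(y)+v(x)u(y)$. Writing $\partial_x=(\partial_x+\partial_y)-\partial_y$ expresses its derivatives on the diagonal through derivatives of the functions $u\,\partial^\beta v+v\,\partial^\beta u$.

Approximate these last derivatives by Lagrange interpolation on $(I+1)^3$ nearby points of $t\mathbb Z^3$. The weights are subexponential, and the error is negligible by (E1). Hence

$$\tau_k(u,v)\simeq\sum_a\big[u\,P_{k,a}v+v\,P_{k,a}u\big](a).$$

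The lattice points $a$ lie within $CIt$ of the sphere. The real operators $P_{k,a}$ have order at most $2J$ and coefficients at most $e^{-0.95\lambda+o(\lambda)}$.

*Step 2: a pair of scatterers.* For $-1\le j\le I$, choose $\phi_j\in C_c^\infty(1/2,1)$ with

$$\int\phi_j(r)r^{i+2}\,dr=\delta_{ij}\qquad(-1\le i\le I).$$

Take a fixed cutoff times a polynomial. The Gram matrix has inverse bounded by $C^I$, so $\|\phi_j\|_{C^\nu}\le C_\nu I^{CI}$. Define

$$b_\rho(x)=\frac{\phi_0(|x|/\rho)}{4\pi\rho^3},\qquad b=b_{t^4}-b_{t^2}.$$

Each $b_\rho$ integrates polynomials of degree at most $I$ to their value at $0$, so $b$ annihilates them.

Translate a lattice point $a$ to $0$, and set

$$\psi_a(x)=4\pi\sum_{l\le2J,\ \mu,\ 0\le j<|\mathbb K|}\gamma_{l\mu j}\,t^{-3(l+2j+2)}\,\phi_{l+2j-1}(|x|/t^3)\,Y_{l\mu}.$$

The functions $|x|^{l+2j}Y_{l\mu}$ with $l+2j\le I$ form a basis of the polynomials of degree at most $I$. By parity, $\psi_a$ annihilates all of them. The moments of $\psi_a/(4\pi|x|)$ are $\gamma_{l\mu j}$ for the indices in the sum, and zero for the others.

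A suitably normalized regular partial wave, multiplied by $\cos\kappa|x|$, equals

$$|x|^lY_{l\mu}\sum_{j\ge0}(-1)^ja_{lj}(\kappa|x|)^{2j},\qquad a_{lj}\ge1/(2j)!.$$

The lower bound holds because both power series alternate in sign. The values $\kappa^2$ are distinct, so a Vandermonde system determines real $\gamma_{l\mu j}$, of size at most $e^{-0.95\lambda+o(\lambda)}$, such that

$$k^4\int\psi_aG_0v\simeq P_{k,a}v(0)\qquad\text{for all }k\in\mathbb K.$$

Write $\mathcal Q(p,p')=k^4\iint p(x)u(x)G_0(x-y)p'(y)v(y)$. On the support of $\psi_a$, (E1) gives $G_0(b_{t^4}u)\simeq u(0)G_0$. The function $G_0(b_{t^2}u)$ is a wave on $B_{t^2/2}$, so $\psi_a$ annihilates its product with $v$ up to a negligible error. Therefore

$$\mathcal Q(b,\psi_a)+\mathcal Q(\psi_a,b)\simeq\big[u\,P_{k,a}v+v\,P_{k,a}u\big](0).\tag{4}$$

*Step 3: assembly.* Choose a radial Gevrey cutoff $\chi$ that equals $1$ for $||x|-r|\le h/4$, vanishes for $||x|-r|\ge h/2$, and satisfies $|\partial^\beta\chi|\le(C|\beta|^2/h)^{|\beta|}$. Define

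$$p=\sum_{a\in t\mathbb Z^3}\Big[e^{-0.38\lambda}\chi(a)\,b(\cdot-a)+e^{0.38\lambda}\psi_a(\cdot-a)\Big],$$

with $\psi_a=0$ at unused points. This has the stated support and size.

The vanishing moments make $\int puv$ negligible. They also make interactions between distinct lattice points negligible, since the supports have radius at most $t^2$ and spacing $t$. The $\psi\psi$ terms are at most $e^{-1.14\lambda+o(\lambda)}$. By (4),

$$\mathcal Q(p,p)=\tau_k(u,v)+e^{-0.76\lambda}\sum_a\chi(a)^2\mathcal B(a)+O(e^{-1.13\lambda}),$$

where $\mathcal B(a)=\mathcal Q(b(\cdot-a),b(\cdot-a))$ is defined for all $a$ near the sphere.

*Step 4: the ideal layer.* Poisson summation and $I$ integrations by parts give

$$\sum_a\chi(a)^2\mathcal B(a)\simeq t^{-3}\int\chi^2\mathcal B.$$

In $\mathcal B(a)$, replace $u(a+x)v(a+y)$ by its Taylor polynomial of degree $I$. The result is a bilinear differential expression whose symbol $\Pi(\xi,\xi')$ is invariant under $O(3)$. The symbol is thus a polynomial in $\xi^2$, $\xi'^2$ and $(\xi+\xi')^2$. On waves,

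$$\mathcal B\simeq\sum_{j\le I}\beta_{k,j}\,\Delta^j(uv),\qquad\beta_{k,j}\in\mathbb R.$$

Every complex $z$ with $|z|=t^{-2}$ equals $(\xi+\xi')^2$ for some $\xi,\xi'$ with $\xi^2=\xi'^2=-\kappa^2$ and $|\xi|,|\xi'|\le C/t$. At such points $\Pi$ is subexponential. Cauchy's inequality gives $|\beta_{k,j}|\le e^{o(\lambda)}t^{2j}$. Put

$$m_k=e^{-0.76\lambda}t^{-3}\sum_{j\le I}\beta_{k,j}\,\Delta^j(\chi^2).$$

This is radial, is independent of the forms, and has the stated size. We have proved

$$k^2\int puv+\mathcal Q(p,p)=\tau_k(u,v)+\int m_kuv+O(e^{-1.13\lambda}).\tag{5}$$

*Step 5: total fields.* The functions $u=U-G_0(m_kU)$ and $v=V-G_0(k^2pV)$ are waves on $\mathcal A$. Substitute

$$U=u+O(e^{-0.75\lambda}),\qquad V=v+G_0(k^2pv)+O(e^{-0.74\lambda})$$

in the left side of (2), and use (5). This proves (2) for these $u,v$. Changing them by $O(e^{-\lambda/3})$ changes $\tau_k$ by at most $e^{-1.2\lambda}$, by (E1). ∎

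#### 2) Proof for Proposition 2

*Step 1: approximation by a real multipole.* Let $R\le|y|\le R+1$, let $K$ be large, and let $1/\log^2K\le\delta\le1/2$. Let $Q$ be real, supported in $B_{R+3}$, uniformly close to $k^2f_0$, and equal to $k^2f_c$ on $B_7\cup B(y,\delta)$.

We claim that for every complex wave $w$ bounded by $1$ on $B_7$, there is a real differential operator $P$, of order at most $K$ and with coefficients at most $Ce^K$, such that

$$|P_yG_Q^+(x,y)-w(x)|\le\exp(-K/\log^CK)\qquad(x\in B_4).\tag{6}$$

Take $\sigma\in L^2(B_5)$ of norm $1$. Put $z=G_Q^+\sigma$ and $\Theta=\max_{|\beta|\le K}|\partial^\beta\operatorname{Re}z(y)|$. Suppose $\Theta\le e^{-K}$. By (E1), $|\operatorname{Re}z|\le Ce^{-K}$ on $B(y,c\delta)$. Since $Q$ is real, (E3) gives $|\operatorname{Re}z|\le e^{-a}$ for $R+4<|x|<R+8$, with $a=K/\log^CK$.

In that region $z=\sum a_{l\mu}h_l^{(1)}(k|x|)Y_{l\mu}$. The Wronskian of $\operatorname{Re}(a_{l\mu}h_l^{(1)})$ with $h_l^{(1)}$ is a fixed multiple of $\overline{a_{l\mu}}$. The bound $|h_l^{(1)}|\le(Cl+C)^{l+1}$ therefore gives

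$$|a_{l\mu}h_l^{(1)}(k|x|)|\le(Cl+C)^{2l+4}e^{-a}\qquad(R+5<|x|<R+7).$$

These terms are also at most $Ce^{-cl}$ by (E1). Splitting the sum at $l=a/(4\log a)$ gives $|z|\le\exp(-ca/\log a)$ there. Apply (E3) again to reach a neighborhood of $\{|x|=6\}$. Green's formula on $B_6$ then bounds $|\int\sigma w|$ by $\exp(-K/\log^CK)$.

The case $\Theta>e^{-K}$ is trivial, so in all cases

$$\Big|\operatorname{Re}\int\sigma w\Big|\le Ce^K\Theta+\exp(-K/\log^CK)\,\|\sigma\|_2.$$

Now (E4) over the reals, symmetry of $G_Q^+$, and an interior estimate give (6).

*Step 2: reference media.* Set

$$R_s=R+1-\frac1{s+1},\qquad\delta_s=\frac1{2(s+2)^2},\qquad\lambda_s=n_s^{1-2\theta},\qquad A_s=e^{-\lambda_s}.$$

For large $n_0$ we have $\delta_s\ge1/\log n_s$. Suppress $k$, and let $m_s$ be the ideal layer for $(R_s,\lambda_s)$. We choose $p_1,p_2,\dots$ inductively and put

$$Q_s=k^2(f_0+p_1+\dots+p_s)+\sum_{s'>s}m_{s'}.$$

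Let $Q_{\rm rad}$ be $Q_0$ with $f_0$ replaced by $f_c$ on $B_R$. Let $\tilde v$ be the total field of $v$ for $Q_{\rm rad}$. The total field for $Q_s$ is

$$u_s=\tilde v+G^+_{Q_s}\big((Q_s-Q_{\rm rad})\tilde v\big).$$

We use this linear formula also for partial sums of $\tilde v$. For $x\in B_4$,

$$u_s(x)-u_{s-1}(x)=\int(k^2p_s-m_s)(y)\,G^+_{Q_{s-1}}(x,y)\,u_s(y)\,dy.\tag{7}$$

*Step 3: layer $s$.* Write $n=n_s$, $N_1=\lceil n^{7\theta}\rceil$ and $N_2=\lceil n^{1-12\theta}\rceil$. With $\Delta_S$ the spherical Laplacian, define

$$S=\Big(1-\Big(1+\frac{\Delta_S}{n(n+1)}\Big)^{N_1}\Big)^{N_2}.$$

This real operator has order $O(n^{1-5\theta})$ and coefficients at most $\exp(Cn^{1-5\theta}\log n)$. Its multiplier in degree $l$:

- lies in $[0,1]$ for $l\le n$;
- is at least $1/2$ for $n^{1-3\theta}\le l\le n$;
- is at most $e^{-N_2}$ for $l\le n^{1-4\theta}$;
- has modulus at most $l^{CN_1N_2}$ for $l>n$.

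For $v\in\operatorname{span}\mathcal V_k$, restrict $S\tilde v_{\le n}$ to $\{|x|=R_s\}$. By (1), these functions form a subspace of $L^2(S^2)$ of dimension at most $d_s^2/2$. For a general $\tilde v$, let $\sigma_s\tilde v$ be the orthonormal coordinates of the projection of $S\tilde v_{\le n}$ onto this subspace. Let $H_s$ send the coordinate vectors to waves $\varphi_\alpha+i\varphi_{\alpha'}$, using distinct indices from block $s$.

Take a maximal $1/(4n)$-separated set $X$ on the sphere of radius $R_s$. By Bernstein's inequality, a spherical polynomial of degree at most $n$ is bounded by twice its maximum on $X$. Hence, for $\tilde v$ of degree at most $n$,

$$H_s\sigma_s\tilde v=\sum_{y\in X}S\tilde v(y)\,w_y,$$

with waves $w_y$ bounded by $C^{l_s}$ on $B_7$.

Apply Step 1 to $Q'=Q_{s-1}-m_s$ with $K=\lceil n^{1-14\theta}\rceil$. We obtain operators $P_y$, with coefficients at most $e^{2K}$, that reproduce $w_y$ within $\exp(-n^{1-15\theta})$. Let $p_s$ be given by Proposition 1 for the forms

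$$\tau_k(u,v)=A_s\sum_{y\in X}\big[Su\,P_yv+P_yu\,Sv\big](y).$$

Suppose $\tilde v$ has degrees in $(n^{1-3\theta},n]$ and unit $L^2(S^2)$ norm at radius $R_s$. By (E2), it is at most $Cn$ on the layer and at most $Cn\exp(-c\delta_sn^{1-3\theta})$ on $B_{R_s-\delta_s}$. Thus the waves

$$u^\flat=u_s-G_0(k^2p_su_s),\qquad v^\flat=\tilde v-G_0(m_s\tilde v)$$

differ by at most $\exp(-n^{1-4\theta})$ on the layer. At the points of $X$, (E1) gives

$$|Su^\flat-S\tilde v|\le\exp(-n^{1-4\theta}/2),\qquad|P_yu^\flat|\le e^{CK\log^3n},\qquad|S\,G^+_{Q'}(x,\cdot)|\le e^{-N_2/2}.$$

Apply (2) to (7), using the waves $G_{Q'}^+(x,\cdot)$ and $u^\flat$. Since $K\log^3n=o(N_2)$, we obtain

$$|u_s-u_{s-1}-A_sH_s\sigma_s\tilde v|\le A_s\exp(-n^{1-15\theta}/2)\quad\text{on }B_4.\tag{8}$$

*Step 4: summation.* The series $f_1=f_0+\sum p_s$ converges with the required smoothness, and $u_s$ converges to its total field $u$. Let $\sigma_0\tilde v$ list the coefficients of $\tilde v_{\le n_0}$ in an orthonormal basis for $L^2(B_{R+3})$.

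For $v\in\operatorname{span}\mathcal V_k$, the part of $\tilde v$ with degrees in $(n_s^{1-3\theta},n_s]$ has norm at most $2|\sigma_s\tilde v|$ at radius $R_s$. This range contains $(n_{s-1},n_s]$. Split $\tilde v$ into that part, the lower degrees, and the higher degrees. Using (8), (7) and (E2), their respective contributions to $u_s-u_{s-1}-A_sH_s\sigma_s\tilde v$ are at most

$$2A_se^{-n_s^{1-15\theta}/2}|\sigma_s\tilde v|,\qquad e^{-\lambda_s/4}\sum_{s'<s}|\sigma_{s'}\tilde v|,\qquad\sum_{s'>s}e^{-3\lambda_{s'}}|\sigma_{s'}\tilde v|.$$

The second bound uses $n_s^{1-3\theta}=o(\lambda_s)$. The third uses $\lambda_{s'}=o(\delta_{s'}n_{s'-1})$. Similarly, for a finite constant $C_0$,

$$|u_0|\le C_0|\sigma_0\tilde v|+\sum_{s\ge1}e^{-3\lambda_s}|\sigma_s\tilde v|.$$

Sum these bounds and apply Cauchy–Schwarz. With $\beta_s=A_s\exp(-n_s^{1-15\theta}/4)$ for $s\ge1$, and a sufficiently large $\beta_0$,

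$$\Big\|u-\sum_{s\ge1}A_sH_s\sigma_s\tilde v\Big\|_{L^2(B_4)}^2\le\sum_{s\ge0}\beta_s^2|\sigma_s\tilde v|^2.$$

The function on the left is therefore the image of $(\beta_s\sigma_s\tilde v)_s$ under a linear contraction into the waves in $L^2(B_4)$. Extend this contraction by zero on the orthogonal complement of its domain, and call its components $E_s$. Then

$$u=\beta_0E_0\sigma_0\tilde v+\sum_{s\ge1}\Big(H_s+\frac{\beta_s}{A_s}E_s\Big)A_s\sigma_s\tilde v.$$

Take for $z_j$ the columns of $E_0$ and of the operators in parentheses. An interior estimate gives (3). ∎

#### 3) Proof for Proposition 3

*Step 1: a stable family of real solutions.* Let $G_1=G^+_{k^2f_1}$. For a small real radial $M$ supported in $\overline B_2$, put

$$z_j[M]=(I-G_1M)^{-1}z_j.$$

These functions solve $(\Delta+\kappa^2+M)z=0$ on $B_3$. Their closed span in $L^2(B_2)$ contains the total fields of $k^2f_1+M$.

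For the nonexceptional $j$, consider the map

$$(a_j,b_j)_j\mapsto\operatorname{Re}\,(I-G_1M)^{-1}\sum_j(a_j-ib_j)z_j$$

from real $\ell^2$ to $L^2(B_2)$. By (3), it is close to an isometry. It is also norm-continuous in $M$. The real and imaginary parts of the exceptional $z_j[M]$ have finite rank modulo its range, and this rank is lower semicontinuous in $M$.

Let $M=k^2f$, where $f$ ranges over a small open ball in the $C^\nu$ closure of the real radial functions in $C_c^\infty(\{1<|x|<2\})$. The sum of the ranks over $k\in\mathbb K$ attains its maximum on an open set. Choose a smooth, compactly supported $f_*$ in that set. Each rank is then constant near $f_*$.

Keep all real and imaginary parts of the nonexceptional functions, together with a basis of the exceptional ones modulo their closed span. Call the retained functions **channels**. For $M$ near $k^2f_*$, their closed complex span contains all the total fields, and uniformly

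$$\Big\|\sum c_jw_j\Big\|_{L^2(B_2)}\ge c\,\|(c_j)\|_{\ell^2}.\tag{9}$$

A channel $w$ from block $s$ has the form

$$w=a(|x|)Y_\alpha+O(2^{-l_s})\ \text{ on }B_3,\qquad C^{-d_s}\le\frac{|a(r)|}{(r/2)^{l_s}}\le C^{d_s}\quad(1\le r\le3).\tag{10}$$

To see this, compare $z_j[M]$ with $y=(I-G_0M)^{-1}(\varphi_\alpha+i\varphi_{\alpha'})$. Applying $I-G_1M$ to their difference gives the error in (3) plus $(G_1-G_0)(My)$. The kernel $G_1-G_0$ is a wave in each variable on $B_7$, while $My$ has degrees at least $l_s$. Thus (E2) gives (10).

Assign the level $l(w)=l_s$ to such a channel, and level $0$ to the exceptional channels.

*Step 2: the induction.* For $i\ge i_0$, set

$$\lambda_i=\exp(i^{1/4}),\qquad r_i=2-\frac1i,\qquad\rho_i=\frac{r_{i-1}+r_i}2.$$

Let $m_i$ now be the ideal layer for $(r_i,\lambda_i)$. Define

$$M_k=k^2f_*+\sum_{i\ge i_0}m_i.$$

Take $i_0$ so large that these layers lie outside the support of $f_*$, and that Step 1 and the asymptotic estimates below apply. Use the channels of $M_k$. Let $M_{<i}$ omit the layers with index at least $i$.

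We construct $p_i$ so that $q_i=k^2(f_*+g+\sum_{i'<i}p_{i'})$ satisfies

$$\Big|\int(q_i-M_{<i})\,wV\Big|\le e^{-\lambda_i}\Big(\frac{r_i}2\Big)^{l(w)}\sup_{B_{\rho_i}}|V|.\tag{11}$$

This is required for every $k$, every channel $w$, and every real solution of $(\Delta+\kappa^2+q_i)V=0$ near $\overline B_{\rho_i}$.

Call $w$ **active** at step $i$ if $l(w)\le\lambda_i\log^9\lambda_i$. For an inactive channel, (11) holds automatically at both $i$ and $i+1$. This follows from (10), since

$$(\rho_i/r_i)^l\le e^{-l/(4i^2)},\qquad i^2=\log^8\lambda_i,\qquad d_s\le l_s^{1-\theta}.$$

Only finitely many channels are active at $i_0$, so (11) holds there when $\eta$ is small enough.

Assume (11) at step $i$. Write $q,\lambda,r$ for $q_i,\lambda_i,r_i$, and set $\delta=1/(4i^2)$. Normalize the active channels by $\hat w_j=(2/r)^{l(w_j)}w_j$, and put

$$\mathcal E_j(V)=\int(q-M_{<i})\,\hat w_jV.$$

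There are at most $\lambda^3$ of them. Call a factor **moderate** if it is at most $\exp(C\lambda^{1-\theta/6})$, and denote such factors by $\Lambda$.

Let $G_q=(I-G_0q)^{-1}G_0$, and define

$$u_j=\hat w_j+G_q\big((q-M_{<i}-m_i)\hat w_j\big).$$

These real functions solve the $q$-equation on $B_{\rho_{i+1}}$. They are waves on $\{||x|-r|<\delta\}$. Applying (11) to $G_q(\cdot,x)$ shows that $|u_j-\hat w_j|\le e^{-\lambda/2}$ there. By (10), they are moderate on $\{||x|-r|\le\lambda^{-2}\}$. Symmetry of $G_q$ and (11) give

$$|\mathcal E_j(u_{j'})-\mathcal E_{j'}(u_j)|\le\Lambda e^{-1.75\lambda}.\tag{12}$$

*Step 3: the channels can be distinguished at every point.* Let $s$ be the last active block, and write $l=l_s$, $d=d_s$. Then $c\lambda^{1-\theta}\le l\le\lambda\log^9\lambda$. Define

$$L=l^{1-\theta},\qquad J_1=\lceil l^{1-3\theta/4}\rceil,\qquad J_2=\lceil l^{1-\theta/2}\rceil,\qquad J_0=\lceil l^{1-\theta/4}\rceil.$$

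We claim that, for every $|x|=r$,

$$\max_j|c_j|\le e^{J_0}\max_{|\beta|\le J_0}\Big|\partial^\beta\sum_jc_ju_j(x)\Big|.\tag{13}$$

Suppose instead that $\max|c_j|=1$ and that all these derivatives of $U=\sum c_ju_j$ are at most $e^{-J_0}$.

For a channel in block $s$, let $y_j$ be the normalized main term in (10). Then $y_j-G_0(m_iy_j)$ is a wave on the annulus with the same angular factor. Its radial factor at $r$ has modulus at least $C^{-d}$. Subtract these waves, with coefficients $c_j$, from $U$. The remainder $U'$ is a wave bounded by $e^{CL}$ on the annulus, because $l_{s-1}\le2L$ and $d\le L$.

Fix an index $(l',\mu)$ in block $s$. Lagrange interpolation polynomials in $\Delta_S$ and $-i\partial_\phi$ isolate the complex harmonic $Y_{l'}^\mu$ among those occurring in the block. Applying the lowering operator $\mu$ times produces a multiple of $Y_{l'}^0$ of modulus at least one.

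Moreover, $|Y_{l'}^0|+|\nabla Y_{l'}^0|\ge c$ everywhere. Indeed, the function

$$P_{l'}(z)^2+\frac{(1-z^2)P_{l'}'(z)^2}{l'(l'+1)}$$

has derivative $2zP_{l'}'(z)^2/(l'(l'+1))$, and its value at $0$ is at least $c/l'$.

Hence some polynomial $D$ in the rotation fields, of degree $O(d)$ and with coefficients at most $l^{Cd}$, extracts at $x$ a multiple of the chosen $c_j$ of modulus at least $C^{-d}$. The same is true of

$$D'=D\Big(\frac{-\Delta_S}{l'(l'+1)}\Big)^{J_2}.$$

By (E1) and our assumption,

$$|D'U'(x)|\le l^{CL}\Big(\frac{CJ_2}{\delta l}\Big)^{2J_2}\le e^{-J_2},\qquad|D'U(x)|\le l^{CJ_2}e^{-J_0}.$$

All coefficients in block $s$ are therefore at most $e^{-J_2/2}$.

It follows from (E1) that the part of $U$ coming from lower blocks and exceptional channels has derivatives of order at most $J_1$ bounded by $e^{-J_2/3}$ at $x$. That part is then at most $e^{CL-J_1}$ on $B(x,c\delta)$. The corresponding sum of the $\hat w_j$ obeys the same bound there, and is at most $e^{CL}$ on $B_3$. By (E3), it is at most $\exp(CL-cJ_1\delta^C)=o(1)$ on $B_2$. This contradicts (9), since one of its coefficients has modulus one. Thus (13) holds.

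*Step 4: a local form cancels the error.* Let $X$ be a maximal $h$-separated subset of $\{|x|=r\}$. Take real $q$-solutions $V_j$ on $B_{\rho_{i+1}}$ with $\sum_j\|V_j\|_\infty\le1$. Put

$$\mathcal K(x,y)=\sum_j\big[u_j(x)V_j(y)+V_j(x)u_j(y)\big],\qquad\Theta=\max_{x\in X,\ |\alpha|,|\beta|\le J}|\partial_x^\alpha\partial_y^\beta\mathcal K(x,x)|.$$

By (13), there are real functionals $\Phi_a^x$ at $x$, of order at most $J_0$ and with moderate coefficients, such that $\Phi_a^x(u_j)=\delta_{aj}$. Define

$$c_{aj}(x)=\Phi_a^x(V_j),\qquad Z_a^x=V_a+\sum_jc_{aj}(x)u_j.$$

Applying $\Phi_a^x$ to the first variable of $\mathcal K$ gives $Z_a^x$. Its derivatives at $x$ through order $J$ are therefore at most $\Lambda\Theta$. It is moderate on $B(x,\lambda^{-2})$. By (E1), its derivatives through order $J_0$ on $B(x,3h)$ are at most $\Lambda(\Theta+h^{J/2})$.

For $x,x'\in X$ within distance $3h$, apply (13) to $Z_a^x-Z_a^{x'}$. This gives

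$$|c_{aj}(x)-c_{aj}(x')|\le\Lambda(\Theta+h^{J/2}).$$

Any two points of $X$ are joined by at most $Ch^{-2}$ such steps. Fix $x_0\in X$. It follows that $Z_a^{x_0}$ and its gradient are at most $\Lambda(\Theta+h^{J/2})$ on the whole sphere. Green's formula gives the same bound for $Z_a^{x_0}$ on $B_{\rho_i}$. Also,

$$c_{aj}(x_0)+c_{ja}(x_0)=\Phi_j^{x_0}(Z_a^{x_0})$$

has modulus at most $\Lambda\Theta$. Now write

$$\sum_a\mathcal E_a(V_a)=\sum_a\mathcal E_a(Z_a^{x_0})-\sum_{a,j}c_{aj}(x_0)\,\mathcal E_a(u_j).$$

Use (11) for the first sum, and (11) and (12) for the second. By homogeneity,

$$\Big|\sum_a\mathcal E_a(V_a)\Big|\le\Lambda e^{-\lambda}\Big(\Theta+h^{J/2}\sum_a\|V_a\|_\infty\Big).$$

By (E4), there is a local form $\tau_k$, with coefficients at most $\Lambda e^{-\lambda}\le e^{-0.95\lambda}$, such that

$$|\mathcal E_j(V)+\tau_k(u_j,V)|\le\Lambda e^{-\lambda}h^{J/2}\|V\|_\infty\tag{14}$$

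for every active $j$ and every real $q$-solution $V$ on $B_{\rho_{i+1}}$.

*Step 5: update and limit.* Realize the forms $\tau_k$, $k\in\mathbb K$, by one function $p_i$ from Proposition 1. Let $V'$ be a real $q_{i+1}$-solution bounded by $1$ on $B_{\rho_{i+1}}$. Then

$$V=V'-G_q(k^2p_iV')$$

is a $q$-solution within $Ce^{-0.37\lambda}$ of $V'$. By (2) and (11),

$$\int(q_{i+1}-M_{<i+1})\,\hat w_jV'=\mathcal E_j(V)+\tau_k(u_j,V)+O(\Lambda e^{-1.1\lambda}).$$

By (14), the right side is at most $\exp(-\lambda-\lambda/(3\log^2\lambda))$. Since $\lambda_{i+1}-\lambda_i\le\lambda/\log^3\lambda$, this proves (11) at step $i+1$.

Put $b_g=f_*+\sum_ip_i$ and $q=k^2(g+b_g)$. The series converges in every $C^\nu$ norm. Our choices of $f_*$ and $i_0$ can ensure $\|b_g\|_{C^\nu}<\gamma/2$. Letting $i\to\infty$ in (11), with $V=G_q(\cdot,x)$ and $|x|>2$, gives

$$G_q\big((q-M_k)w\big)=0\quad\text{outside }\overline B_2$$

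for every channel $w$. By linearity and continuity, the same holds for the total field $u$ of $k^2f_1+M_k$. Thus $u+G_q((q-M_k)u)$ solves the equation for $k^2(f_1+g+b_g)$ and agrees with $u$ outside $\overline B_2$. It is the required total field. ∎

#### 4) Proof for Corollary 1

If $\Omega$ has no interior, it lies on an algebraic curve. For finite $\mathbb F$, Theorem 1 then gives nonuniqueness.

If $\Omega$ has interior, analyticity in the incident direction gives complete data at one frequency. The results of [3]–[5] then give uniqueness.

Suppose finally that $\Omega$ lies on a curve and $\mathbb F$ is infinite. Up to a constant factor, the far field is

$$A(\omega',\omega,k)=k^2\int e^{-ik\omega'\cdot x}f(x)u(x)\,dx.$$

It is analytic in $k$ near $[0,\infty)$, and holomorphic in both directions on the complex quadric $\omega\cdot\omega=1$. If two contrasts have the same data, their far fields therefore agree for all $k>0$, all complex $\omega'$, and all $\omega$ on some irreducible complex algebraic curve.

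This curve is unbounded. Choose points $\omega_j$ on it with $|\omega_j|\to\infty$ and $\omega_j/|\omega_j|\to\zeta_0$, so that $\zeta_0\cdot\zeta_0=0$. Given $t>0$ and any null vector $\zeta$, set $k_j=t/|\omega_j|$ and choose $\omega_j'$ on the quadric with $k_j\omega_j'\to\zeta$. The Born series gives

$$k_j^{-2}A(\omega_j',\omega_j,k_j)\to\int f(x)\,e^{i(t\zeta_0-\zeta)\cdot x}\,dx.$$

The two contrasts have the same limit, and by analyticity this equality extends to complex $t$. Every $\xi$ with $\xi\cdot\zeta_0\ne0$ has the form $t\zeta_0-\zeta$ with $\zeta$ null. Their Fourier transforms therefore agree. ∎
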